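# A SHORT PROOF OF CONVERGENCE FOR THE QUANTILE-BASED NESTED PARTITION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quantile-based nested partition algorithm of Linz, Huang, and Zabinsky (2016) minimizes a black-box function by splitting the region with the lowest volume-adjusted sample quantile. Their main theorem states that, for a Lipschitz function with a unique minimizer and a small enough quantile level, the selected region contains the minimizer with probability tending to one. We prove this by counting sample points in one level set, using no limit theorem but the strong law for Bernoulli trials. Like the original proof, ours assumes that neighborhoods of the minimizer have positive volume in the domain and that the function attains a minimum on each unbranchable region. It needs only continuity and gives almost sure convergence. The same count proves convergence to the unbranchable region of lowest quantile, when those regions have equal volumes, the best one is unique, and its sample quantile is consistent.

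## 1 INTRODUCTION

Partition-based random search is a standard approach to optimizing a function that can only be evaluated pointwise. The nested partitions method (Shi and Ólafsson 2000) and stochastic branch and bound (Norkin, Ermoliev, and Ruszczyński 1998) both score regions from samples and refine the best one. Linz, Huang, and Zabinsky (2016) score a region by a sample quantile whose level is inversely proportional to the region's volume.

Linz et al. reach their main result, Theorem 2, in several stages. They invoke consistency of the sample quantile in every contending region, compare the true quantiles of nested regions, and argue that the unbranchable region of lowest quantile becomes a contender. This gives their Theorem 1, which says that this region is selected in the limit. They then show that it contains the global minimizer when the quantile level is small. We know of no other proof.

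In this paper we compare all the estimates with one fixed number $t$. An estimate is below $t$ exactly when enough sample points lie in $\{f<t\}$. In the limit, the volume adjustment makes this the same test for every region: does its share of $\{f<t\}$ exceed one common volume? This has two advantages. First, the main theorem no longer depends on Theorem 1, on true quantiles, or on convergence of their estimators. Second, only a Bernoulli frequency must be controlled, so adaptive allocation and the reuse of points take a few lines.

The ingredients have earlier sources. The eventual constancy of a finite partition, followed by comparison with the member that holds the optimum, is familiar from stochastic branch and bound (Norkin et al. 1998). Turning an order statistic into a count is classical (Serfling 1980, Section 2.3). Our treatment of adaptive samples is Doob's optional skipping argument (see Simons, Yao, and Yang 2002). Linz et al. already use the gap between the two lowest regional minima, and the fact that enlarging a region preserves its good points. Our contribution is the reduction of both theorems to a single level set.

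We state the algorithm, prove one lemma, and obtain the two theorems from two choices of $t$. Some hypotheses of our theorems occur in the original proofs without appearing in the original statements. Section 4 locates each of them and shows that it cannot be dropped.

## 2 BASIC MODEL AND ALGORITHM

Let $f$ be a measurable real function on a compact set $S\subset\mathbb{R}^n$, and let $\mathbf{v}$ denote volume. A partitioning scheme splits each branchable region into $M\ge2$ regions of equal volume. It ends in a finite partition $\Sigma_{max}$ of $S$ into unbranchable regions of positive volume, which we call *cells*. Every region is a union of cells, so there are finitely many regions. Cells may be disjoint or may share boundaries of volume zero, which the sample almost surely avoids. Write $\bar{\mathbf{v}}$ for the largest volume of a cell.

For $0<\delta<1$, the $\delta$-quantile of a region $\sigma$ is

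$$y(\delta,\sigma)=\min\{y:\ \mathbf{v}(\sigma\cap\{f\le y\})\ge\delta\,\mathbf{v}(\sigma)\}. \tag{1}$$

**Quantile-based Nested Partition Algorithm** (Linz et al. 2016)

**STEP 0 Initialize:** Begin with $S$ as the only contending region, $\sigma^B(0)=S$, and $k=1$.

**STEP 1 Partition:** Unless $\sigma^B(k-1)$ is a cell, replace it among the contending regions by its $M$ parts. Write $\mathbf{v}_{min}(k)$ for the least volume of a contending region.

**STEP 2 Sample:** Draw at least one new point in every contending region. The allocation may depend on the past in any way. Given the past, including the choice of region, each new point is uniform on that region. Let $N_k(\sigma)$ count all the points, old and new, in $\sigma$.

**STEP 3 Estimate Quantile:** For each contending $\sigma$, let $\hat y_k(\sigma)$ be the $r_k(\sigma)$-th smallest of its sampled function values, where

$$r_k(\sigma)=\operatorname{ceil}\left(N_k(\sigma)\,\frac{\delta\,\mathbf{v}_{min}(k)}{\mathbf{v}(\sigma)}\right). \tag{2}$$

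**STEP 4 Rank:** Select as $\sigma^B(k)$ a contending region with the smallest estimate. Increase $k$ by one and return to Step 1.

Ties may be broken by any rule, and $\operatorname{ceil}(x)$ may mean either $\lceil x\rceil$ or $\lfloor x\rfloor+1$. Step 2 covers both equal allocation and optimal computing budget allocation, with the minimum of one new point that Linz et al. require. Their algorithm stops at the first $k\ge K$ for which $\sigma^B(k)$ is a cell, where $K$ is an input. As in their analysis, limits in $k$ refer to the run without stopping.

## 3 ASYMPTOTIC ANALYSIS

We first show that if some cell holds enough of a level set, then the algorithm eventually selects only cells that hold a definite amount of it.

**Lemma 1** *Let $L=\{x\in S: f(x)<t\}$, where $t\le\infty$, and suppose that some cell $\sigma^\circ$ has $\mathbf{v}(\sigma^\circ\cap L)>\delta\bar{\mathbf{v}}$. Then almost surely, for all large $k$, the region $\sigma^B(k)$ is a cell and $\mathbf{v}(\sigma^B(k)\cap L)\ge\delta\,\mathbf{v}_{min}(k)$.*

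*Proof.* Fix a region $\sigma$ and put $p=\mathbf{v}(\sigma\cap L)/\mathbf{v}(\sigma)$. Call a draw a *visit* if it lands in $\sigma$ while $\sigma$ is contained in a contending region. A visit comes from a uniform draw on that region. So, given the past and given that the current draw is a visit, it lies in $L$ with probability $p$. Summing over which draw is the $m$th visit shows that this visit lies in $L$ with probability $p$, whatever the outcomes of the earlier visits. The outcomes are therefore independent Bernoulli($p$) trials (if the visits run out, continue with independent trials).

If $\sigma$ contends from some iteration onward, its sample consists exactly of the visits so far, and $N_k(\sigma)\to\infty$. Let $G_k(\sigma)$ count its sample points in $L$. By the strong law, outside one null event, each of the finitely many regions that contends from some iteration onward satisfies

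$$\frac{G_k(\sigma)}{N_k(\sigma)}\longrightarrow\frac{\mathbf{v}(\sigma\cap L)}{\mathbf{v}(\sigma)}. \tag{3}$$

Fix a run outside that event. A branchable region can be selected only once, since it is then split. So from some iteration onward only cells are selected, the contending regions form a fixed partition $\Sigma$, and $\mathbf{v}_{min}(k)$ is a constant $w\le\bar{\mathbf{v}}$. For $\sigma\in\Sigma$ we have $\hat y_k(\sigma)<t$ exactly when $G_k(\sigma)\ge r_k(\sigma)$, and (2) and (3) give

$$\frac{G_k(\sigma)-r_k(\sigma)}{N_k(\sigma)}\longrightarrow\frac{\mathbf{v}(\sigma\cap L)-\delta w}{\mathbf{v}(\sigma)}. \tag{4}$$

The limit is positive for the member of $\Sigma$ that contains $\sigma^\circ$, so its estimate eventually stays below $t$. The limit is negative for any member with $\mathbf{v}(\sigma\cap L)<\delta w$. The estimate of such a member eventually stays at or above $t$, so it is selected only finitely often. □

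Taking $t$ just below the second-lowest quantile gives the first theorem of Linz et al.

**Theorem 1** *Suppose that the cells have equal volumes and that $\sigma^*$ is the unique cell of lowest $\delta$-quantile. Let $y_2$ be the lowest $\delta$-quantile among the other cells, and assume*

$$\mathbf{v}(\sigma^*\cap\{f<y_2\})>\delta\,\mathbf{v}(\sigma^*). \tag{5}$$

*Then almost surely $\sigma^B(k)=\sigma^*$ for all large $k$. In particular, $P(\sigma^B(k)=\sigma^*)\to1$.*

*Proof.* The sets $\{f<t\}$ increase to $\{f<y_2\}$ as $t\uparrow y_2$. So for some $t<y_2$, the set $L=\{f<t\}$ has $\mathbf{v}(\sigma^*\cap L)>\delta\bar{\mathbf{v}}$. Every other cell $\sigma$ has $t<y(\delta,\sigma)$, and hence $\mathbf{v}(\sigma\cap L)<\delta\bar{\mathbf{v}}\le\delta\,\mathbf{v}_{min}(k)$ by (1). Lemma 1 leaves only $\sigma^*$. □

Condition (5) holds whenever the sample quantile on $\sigma^*$ is consistent, as Section 4 shows. The main theorem needs neither (5) nor equal cell volumes. For it we take $t$ to be the second-lowest value among the infima of $f$ on the cells.

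**Theorem 2** *Let $f$ be continuous (for example, Lipschitz), and let $x^*$ be a global minimizer such that every ball about $x^*$ meets $S$ in positive volume. There is a $\delta^*>0$ such that, for each $0<\delta<\delta^*$, almost surely for all large $k$ the region $\sigma^B(k)$ is a cell on which the infimum of $f$ is $f(x^*)$.*

*If also $x^*$ is the only global minimizer and $f$ attains its infimum on each cell (for example, if cells are closed), then almost surely $x^*\in\sigma^B(k)$ for all large $k$. In particular, $P(x^*\in\sigma^B(k))\to1$.*

*Proof.* Among the infima of $f$ on the cells, let $t$ be the smallest that exceeds $f(x^*)$, with $t=\infty$ if there is none. By continuity, $L=\{f<t\}$ contains a neighborhood of $x^*$ in $S$. So $L$ has positive volume, and

$$\delta^*=\max_{\sigma\in\Sigma_{max}}\frac{\mathbf{v}(\sigma\cap L)}{\bar{\mathbf{v}}}>0. \tag{6}$$

For $\delta<\delta^*$, Lemma 1 shows that almost surely, for all large $k$, the region $\sigma^B(k)$ is a cell that meets $L$. The infimum of $f$ on that cell is below $t$, so it equals $f(x^*)$. If this infimum is attained and the global minimizer is unique, the cell contains $x^*$. □

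## 4 ASSUMPTIONS AND EXAMPLES

Four hypotheses above are absent from the statements of Linz et al. Their proofs use all four, and the conclusions can fail without them.

1. **Positive volume near $x^*$ (Theorem 2).** The original proof takes a small ball about $x^*$ that meets the cell of $x^*$ in positive volume. Our hypothesis is automatic when $S$ is a box. Without it, $x^*$ could be an isolated point of $S$, whose value would almost surely have no effect on the run.

2. **Attained minima (Theorem 2).** The original proof begins by choosing a minimizer in each cell. Take the cells $[-1,0)$ and $[0,1]$ with $f(x)=\max(-x,2x)$. Their quantiles are $\delta$ and $2\delta$, and (5) holds. By Theorem 1, for every $\delta$ the algorithm settles on $[-1,0)$, which omits $x^*=0$. In such cases the first part of Theorem 2, together with compactness, still places a unique minimizer in the closure of the selected cell.

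3. **Condition (5) (Theorem 1).** Since $y(\delta,\sigma^*)<y_2$, the non-strict form of (5) always holds. Suppose that equality holds. Then the sample quantile of $N$ independent uniform points in $\sigma^*$ is at least $y_2$ with probability
$$P\big(\mathrm{Bin}(N,\delta)<\operatorname{ceil}(N\delta)\big)\to\tfrac12,$$
so it is not consistent. The consistency invoked in the original proof therefore implies (5). For a failure without (5), take the cells $[0,1)$ and $[1,2]$, with $f=0$ on $[0,\delta)$, $f=2$ on $[\delta,1)$, and $f=1$ on $[1,2]$. With one new point per cell in each iteration, $\sigma^*=[0,1)$ is selected with probability tending to $1/2$.

4. **Equal cell volumes (Theorem 1).** The original proof scores every contending cell at level $\delta$ and uses $\mathbf{v}_{min}(k)\to\mathbf{v}(\sigma^*)$, which presumes equal volumes. Take $\delta=1/2$ and bisect $[0,4]$ down to the cells $[0,1)$, $[1,2)$, and $[2,4]$. Let $f$ equal $3$, $4$, and $5(x-2)$ on them, respectively. The medians are $3$, $4$, and $5$, so $\sigma^*=[0,1)$ and (5) holds. The estimate on $[0,2)$ is at most $4$, so this region is almost surely split. From then on $[2,4]$ is scored at level $1/4$. Its estimate tends to $5/2$, and it is eventually always selected.

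## 5 DISCUSSION

Both convergence theorems of Linz et al. follow from the sign of the limit in (4). The volume of a region appears there only in the denominator, so a large region that contains a good cell passes any level-set test that the cell would pass. This is why the algorithm backtracks to that region when it needs to.

The shorter argument gives up nothing in the range of $\delta$. The original threshold is the fraction of the optimal cell covered by a ball on which $f$ stays below the second-lowest cell minimum. For cells of equal volume, (6) replaces that ball by the whole level set, so it is at least as large. Moreover, the conclusions hold almost surely for all large $k$, and the stopped algorithm returns $\sigma^B(k)$ for some $k\ge K$. Under the hypotheses of either theorem, the returned cell therefore has the stated property with probability tending to one as $K\to\infty$.

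## REFERENCES

Linz, D. D., H. Huang, and Z. B. Zabinsky. 2016. "A Quantile-Based Nested Partition Algorithm for Black-Box Functions on a Continuous Domain". In *Proceedings of the 2016 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Norkin, V. I., Y. M. Ermoliev, and A. Ruszczyński. 1998. "On Optimal Allocation of Indivisibles under Uncertainty". *Operations Research* 46 (3): 381–395.

Serfling, R. J. 1980. *Approximation Theorems of Mathematical Statistics*. New York: John Wiley & Sons.

Shi, L., and S. Ólafsson. 2000. "Nested Partitions Method for Global Optimization". *Operations Research* 48 (3): 390–407.

Simons, G., Y.-C. Yao, and L. Yang. 2002. "Doob, Ignatov and Optional Skipping". *The Annals of Probability* 30 (4): 1933–1958.
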